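# Thompson Sampling with Directed Feedback Graphs: Linear Regret and How to Avoid It

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the frequentist regret of Thompson sampling when playing an arm also reveals the rewards of its out-neighbors in a feedback graph. For graphs with independence number $\alpha$, the algorithm is known to have $\widetilde O(\sqrt{\alpha T})$ Bayesian regret over $T$ rounds, but a frequentist bound of this form was known only for a fixed undirected graph. We show that the frequentist bound fails for directed graphs: on one fixed graph with $\alpha=1$ and $K=\mathrm{poly}(T)$ arms, Thompson sampling has *linear* regret. On the positive side, Gaussian Thompson sampling with its variance multiplied by $\log(KT)$ has regret $\widetilde O(\sqrt{\alpha T})$, even on directed graphs that are hidden and chosen adaptively. We also show that this much inflation is essentially necessary: for $T$ polynomial in $K$, multiplying the variance by $v$ leaves an overhead of $K^{\Theta(1/v)}$, up to logarithmic factors.

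## 1 Introduction

In a stochastic bandit problem, a learner repeatedly chooses one of $K$ arms and collects a random reward, trying to earn nearly as much as the best arm. Thompson sampling (Thompson, 1933) is among the oldest and most widely used methods for this task. It keeps a posterior for the mean of each arm, draws one sample from each posterior, and plays the arm with the largest sample.

Often one play is informative about many arms. Mannor and Shamir (2011) modeled this by a *feedback graph*, in which an edge $i\to j$ means that playing $i$ reveals the reward of $j$. The optimal regret is then $\widetilde\Theta(\sqrt{\alpha T})$, where $\alpha$ is the independence number of the graph (see also Alon et al., 2015). Cohen, Hazan and Koren (2016) showed that with stochastic rewards an elimination algorithm attains this rate even when the graphs are directed, vary over time, and are hidden from the learner.

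Thompson sampling is a natural candidate here, since it needs no knowledge of the graph: it simply updates the posterior of every arm it observes. Its Bayesian regret is well understood. Liu, Zheng and Shroff (2018) proved an $\widetilde O(\sqrt{\alpha T})$ bound for undirected graphs, and Bubeck and Sellke (2020) proved one for directed graphs. For the frequentist regret, which must be small on every instance, Lykouris, Tardos and Wali (2020) obtained bounds in terms of $\alpha$ for a *fixed undirected* graph. Whether such bounds hold for directed or changing graphs has remained unresolved.

Directed graphs arise in basic applications. For example, a retailer who stocks a hundred units and records the day's sales also learns what any smaller stock would have earned, but not necessarily what a larger one would have earned. This graph has independence number one, and its edges all point the same way.

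### 1.1 Our contributions

We first answer the question in the negative. In the stochastic model of Cohen et al. (2016), we construct a single directed graph with $\alpha=1$ and polynomially many arms on which Thompson sampling, with constant probability, never plays the best arm. Every other arm is worse by a constant, so the regret is linear. Elimination has polylogarithmic regret on the same instance.

Second, we show that a small change repairs the algorithm. Gaussian Thompson sampling with variance inflated by $\log(KT)$ has regret $\widetilde O(\sqrt{\alpha T})$ on every sequence of directed graphs. It also satisfies a gap-dependent bound involving only the $\alpha$ smallest gaps. These rates were previously attained by elimination. To our knowledge, no variant of Thompson sampling was known to attain them.

The proof rests on the idea behind the AlphaSample procedure of Cohen et al. (2016): by Turán's theorem, a random arm from a set reveals an $\Omega(1/\alpha)$ fraction of that set in expectation, whatever the graph is. We show that Thompson sampling implicitly runs a weighted version of this procedure at every level of the reward scale at once.

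Finally, we determine how much inflation is needed. If the graphs may depend on past observations, then inflation by a factor $v$ leaves an overhead of $K^{\Omega(1/v)}$, even with independent arms and arbitrarily long horizons. The overhead in our upper bound is $(KT)^{O(1/v)}$.

### 1.2 Additional related work

Caron et al. (2012) analyzed UCB with side observations in terms of clique covers. Clique-cover bounds for Thompson sampling were given by Tossou et al. (2017) in the Bayesian setting and by Hu, Mehta and Pan (2019) in the frequentist setting. Mehta (2023) sharpened the logarithmic factors of Lykouris et al. (2020), again for undirected graphs.

Variance inflation is familiar from linear bandits (Agrawal and Goyal, 2013b), where Hamidi and Bayati (2020) showed that it cannot be dispensed with. There its role is to make the samples optimistic. Here it is needed for another reason, explained in Section 2.2. Our treatment of rounds in which the best arm is underestimated follows Agrawal and Goyal (2013a).

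## 2 Setup and Main Results

There are $K\ge2$ arms and $T\ge2$ rounds. Reward vectors $X_1,\dots,X_T$ are drawn i.i.d. from an unknown distribution on $[0,1]^K$, whose coordinates may be dependent. Arm $i$ has mean $\mu_i$ and gap $\Delta_i=\mu^\star-\mu_i$, where $\mu^\star=\mu_{i^\star}=\max_j\mu_j$.

In round $t$ the environment chooses a directed graph $G_t$ on the arms, containing all self-loops. The learner plays an arm $i_t$ and observes $X_t(j)$ for every $j$ with $i_t\to j$ in $G_t$. The regret is
$$R_T=\mathbb E\Big[\sum_{t=1}^T\Delta_{i_t}\Big].$$
The graphs are *oblivious* if they are fixed in advance, and *adaptive* if $G_t$ may depend on rounds $1,\dots,t-1$. In either case $X_t$ is independent of $(G_t,i_t)$ and the past, so the successive observations of any one arm are i.i.d. The *independence number* of a graph is the largest size of a set of arms with no edge, in either direction, between two distinct members.

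Let $n_i$ and $S_i$ be the number and the sum of the observations of arm $i$ before the current round, and let $m_i=n_i+1$. We consider two algorithms. Each draws independent samples $\theta_1,\dots,\theta_K$ and plays $\arg\max_i\theta_i$.

- **Beta-TS**, for binary rewards, draws $\theta_i\sim\mathrm{Beta}(1+S_i,\,1+n_i-S_i)$. This is standard Thompson sampling with side observations, also called TS-N.
- **Gauss-TS($v$)**, for $v\ge1$, draws $\theta_i\sim\mathcal N(S_i/m_i,\;v/m_i)$. The case $v=1$ is standard Gaussian Thompson sampling.

Throughout, $L=\ln(KT)$, and $c,C$ denote positive absolute constants.

### 2.1 Main results

Our first result rules out any bound on the regret of Beta-TS that is sublinear in $T$ and polylogarithmic in $K$.

**Theorem 1.** *For every sufficiently large $T$, there are $K\le T^C$, a distribution on $\{0,1\}^K$, and a fixed directed graph with independence number $1$, on which Beta-TS has regret at least $T/5$.*

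The next two results show that inflating the variance restores the optimal rate.

**Theorem 2.** *If the graphs, possibly adaptive, have independence numbers at most $\alpha$, then Gauss-TS($v$) satisfies*
$$R_T\le C\,(KT)^{C/v}\,L\sqrt{v\alpha T}.$$
*In particular, $v=L$ gives $R_T=O(\sqrt{\alpha TL^3})$.*

**Theorem 3.** *Under the same assumption, Gauss-TS($L$) satisfies*
$$R_T=O\Big(\sum_{i\in V'}\frac{L^3}{\Delta_i}\Big),$$
*where $V'$ consists of the $\alpha$ suboptimal arms with the smallest gaps, or of all suboptimal arms if there are fewer.*

The last result shows that the exponent in Theorem 2 has the right order.

**Theorem 4.** *Let $v\ge1$, $\ln K\ge Cv$ and $T\ge K$. There are independent Bernoulli arms and adaptive undirected graphs with independence numbers at most $2$ on which Gauss-TS($v$) has regret at least $c\,K^{c/v}\sqrt{vT}$. The same bound, with $v=1$, holds for Beta-TS.*

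Taking $T=K$, a polylogarithmic overhead against adaptive graphs requires $v=\Omega(\ln K/\ln\ln K)$.

### 2.2 Discussion of the results

Call the probability that an arm's sample exceeds a given level its *weight*. Turán's theorem says that Thompson sampling keeps observing a good fraction of the total weight. This is progress provided that observing a suboptimal arm tends to lower its weight.

For an arm whose first observations were very unlucky, the opposite happens. Its weight is negligible, but further observations raise it by a polynomial factor before it falls again. Among many arms, some will be this unlucky. If they are kept unobserved and then woken one at a time, the algorithm pays for each of them separately. Inflation caps the rise at $(KT)^{O(1/v)}$.

The adversarial lower bound of Cohen et al. (2016) correlates what is observed with the current losses. Ours correlate it with past noise. In Theorem 1 the graph is fixed, so this correlation is produced by the learner's own choices.

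The two lower bounds use different freedoms. Theorem 1 uses dependent arms and $K>T$, with a very large constant $C$. Theorem 4 needs neither, but uses adaptive graphs. We do not determine the regret of Beta-TS in the narrower model that has both independent arms and oblivious graphs.

## 3 Lower Bound for a Fixed Graph

In this section we prove Theorem 1, deferring two lemmas to Section 6. Asymptotic notation refers to $T\to\infty$.

If an arm has $s$ ones and $f$ zeros among $n$ observations, its Beta sample satisfies
$$\Pr[\theta>x]=\Pr[\mathrm{Bin}(n+1,x)\le s]=\Pr[\mathrm{Bin}(n+1,1-x)\ge f+1].\tag{1}$$
Fix $\delta=2^{-1000}$ and $x_0=1-\delta$. Lemma 5 below supplies integers $\ell=\Theta(\ln T)$ and $M_0,M_1\le T^{O(1)}$.

**Arms.** Besides the best arm $i^\star$ there are $2^\ell$ *groups*. Each group contains $N$ *selectors*, numbered $1,\dots,N$, and $T+1$ *blocks*, numbered $0,\dots,T$. Block $0$ has $M_0$ arms, and every other block has $M_1$ arms. Let $K'$ be the total number of arms that are not selectors, and set
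$$N=\max\{(K')^6,\lceil e^{4100\ell}\rceil\},\qquad t_0=\lfloor(\ln N)/40\rfloor .$$
Then $K\le T^{O(1)}$ and $100\ell\le t_0=O(\ln T)$.

**Rewards.** In each round every group tosses an independent fair coin $\omega\in\{0,1\}$. Its selectors pay $1-\omega$, its block $0$ pays $0$, and its other blocks pay $\omega$. Arm $i^\star$ is an independent Bernoulli($3/4$). Thus every other arm has gap at least $1/4$.

**Graph.** The edges are as follows.

- Every arm reveals itself and $i^\star$.
- Every arm of a group reveals all arms of all other groups.
- Selector $k$ reveals selectors $1,\dots,k$ of its own group.
- An arm of block $j$ reveals the selectors of its own group, and all blocks of that group numbered at most $j+1$.

Any two arms are joined by an edge, so $\alpha=1$.

The idea is that the selectors quickly lead the algorithm to a single group whose blocks have shown only zeros. These blocks then wake each other in order. The backward edges keep the independence number at one, but they never help, because no block is played before its turn.

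All arms of a block have the same observations. The largest of their samples therefore behaves like a posterior quantile, as in Bayes-UCB (Kaufmann et al., 2012). Say that a block is *above* $x$ if its size times $\Pr[\theta>x]$ is at least $T^4$, and *below* $x$ if this product is at most $T^{-4}$. In either case, its largest sample lies on the indicated side of $x$ with probability at least $1-T^{-4}$.

A block is *regular of age $a$* if its observations consist of $f$ zeros, with $|f-\ell|\le2\sqrt\ell$, followed by $a$ further observations. For blocks other than block $0$, we also require that the number $s$ of ones satisfies $|s-a/2|\le\sqrt{2a\ln T}$.

**Lemma 5.** *For large $T$, one can choose $\ell=\Theta(\ln T)$, sizes $M_0,M_1\le T^{O(1)}$, integers $0<a_1<a_2$, and levels $x(a)>x_0$ for $a_2\le a\le2a_2$, such that regular blocks have the following properties.*

1. *Block $0$ is above $x_0$ at ages at most $a_2$. Any other block is below $x_0$ at ages at most $a_1$.*
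2. *Let $a_2\le a\le2a_2$. A block $j\ge1$ is above $x(a)$ at age $a$, and below $x(a)$ at ages at least $a+a_1$. Block $0$ is below $x(a)$ at ages at least $a_2$.*

**Lemma 6.** *With probability at least $0.9-o(1)$, only selectors are played in the first $t_0$ rounds, and there is a group $g^\star$ such that:*

1. *only $g^\star$ is played in rounds $2\ell+1,\dots,t_0$;*
2. *after round $t_0$, every block of $g^\star$ is regular of age $0$.*

*Proof of Theorem 1.* Suppose the event of Lemma 6 occurs. We show that, apart from events of probability $o(1)$, the algorithm stays in $g^\star$ until the end.

*Arms outside $g^\star$.* By Hoeffding's inequality and $t_0\ge100\ell$, with probability $1-o(1)$ the following holds for all $t\ge t_0$. In the first $t$ rounds, each group's coin takes each value at least $0.4t$ times, and $i^\star$ pays zero at least $t/5$ times.

As long as the algorithm stays in $g^\star$, an arm of another group has gone unobserved in at most $2\ell$ rounds. So after $t\ge t_0$ rounds, every arm outside $g^\star$ has shown at least $t/5$ zeros. By (1), its next sample exceeds $x_0$ with probability at most
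$$2^{t+1}\delta^{t/5}\le e^{-130t_0}\le N^{-3}.$$
Since $KTN^{-3}=o(1)$, we may assume that this never happens.

*Blocks of $g^\star$.* Let $A_j$ be the number of observations of block $j$ after round $t_0$. By Hoeffding's inequality and a union bound over blocks and ages, with probability $1-O(T^{-2})$ block $j$ is always regular of age $A_j$. In each round we use $O(T)$ statements that a block is above or below a level. With probability $1-O(T^{-2})$, the samples agree with all of them.

The graph ensures that $A_0=A_1\ge A_2\ge\cdots$. We prove by induction that the algorithm stays in $g^\star$, that it never plays a block $j\ge1$ of age $0$, and that for all $j\ge1$,
$$A_j-A_{j+1}\le a_2,\qquad\text{and}\qquad A_j-A_{j+1}\ge a_1\ \text{ whenever }A_{j+1}\ge1.\tag{2}$$
While these statements hold, at most one new block $j\ge1$ acquires positive age per round, so $A_T=0$. There are two cases.

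- If $A_1<a_2$, then block $0$ is above $x_0$.
- Otherwise, let $k\ge1$ be the last block with $A_k\ge a_2$. By (2), $A_k\le2a_2$, and blocks $1,\dots,k-1$ have ages at least $A_k+a_1$. Hence block $k$ is above $x(A_k)$, while blocks $0,\dots,k-1$ are below it.

In both cases the largest sample exceeds $x_0$, so an arm of $g^\star$ is played. If it is a selector, no age changes. If it lies in block $j$, then in both cases $A_{j+1}<a_2$. Moreover, either $j=0$ or $A_j>a_1$, by part 1 of Lemma 5.

Playing block $j$ increments $A_0,\dots,A_{j+1}$. The only difference in (2) that changes is $A_{j+1}-A_{j+2}$. It increases, and remains at most the new $A_{j+1}\le a_2$. If $j\ge1$ and $A_{j+1}$ has just become positive, then $A_j-A_{j+1}>a_1$. This completes the induction.

Thus $i^\star$ is never played with probability at least $0.9-o(1)$, and $R_T\ge T/5$ for large $T$. ∎

## 4 Upper Bounds for Inflated Variance

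We now analyze Gauss-TS($v$). In this section and in Section 6.3, $A\lesssim A'$ means $A\le Ce^{CL/v}A'$. Note that $e^{L/v}=(KT)^{1/v}$ and that $L\lesssim v$.

Call the state $(m_i,S_i)$ of arm $i$ *good* if $|S_i-m_i\mu_i|\le2\sqrt{m_iL}$. Let $\tau$ be the first round that begins with some state not good, or $T+1$ if there is none. Since $\sqrt{2n_iL}+1\le2\sqrt{m_iL}$, Hoeffding's inequality gives $\Pr[\tau\le T]\le2(KT)^{-3}$. The rounds from $\tau$ onward therefore contribute at most $1$ to the regret.

The main step is to bound the number of plays at one scale of gaps.

**Lemma 7.** *Let $0<\Delta\le1$, $B=\{i:\Delta<\Delta_i\le2\Delta\}$ and $\alpha_B=\min\{\alpha,|B|\}$. Then*
$$\mathbb E\,\big|\{t<\tau:i_t\in B\}\big|\lesssim\frac{\alpha_B\,vL^2}{\Delta^2}.$$

*Proof of Theorem 2.* Let $\epsilon>0$, and apply Lemma 7 with $\Delta=2^{-r}$ for every $r\ge1$ such that $2^{-r}\ge\epsilon$. The remaining arms have gaps at most $2\epsilon$. Summing a geometric series gives
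$$R_T\lesssim1+\epsilon T+\alpha vL^2/\epsilon .$$
Take $\epsilon=L\sqrt{\alpha v/T}$. ∎

### 4.1 Gap-based analysis

*Proof of Theorem 3.* We may assume that some arm is suboptimal. Let $B_r$ be the set $B$ for $\Delta=2^{-r}$. With $v=L$, Lemma 7 gives
$$R_T=O\Big(L^3\sum_{r\ge1}2^r\min\{\alpha,|B_r|\}\Big).$$
The sets $B_r\subseteq V'$ contribute at most $2\sum_{i\in V'}1/\Delta_i$ to the sum.

If there are other sets, then $|V'|=\alpha$, and each such set has $2^r\le2/\bar\Delta$, where $\bar\Delta$ is the largest gap in $V'$. Together they contribute at most $4\alpha/\bar\Delta\le4\sum_{i\in V'}1/\Delta_i$. ∎

### 4.2 The implicit sampling scheme

It remains to prove Lemma 7. Let $Q$ be the upper tail of the standard Gaussian and $h=-Q'/Q$ its hazard rate. We use the standard facts that $Q$ is log-concave, that $z\le h(z)\le\max\{z,0\}+1$, and that $Q(z)\ge ce^{-z^2}$ for $z\ge0$.

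The *weight* of arm $i$ at level $x$ is $w_i=\Pr[\theta_i>x]=Q(z_i)$, where
$$z_i=(x-\mu_i)\sqrt{m_i/v}+\xi_i,\qquad \xi_i=\frac{m_i\mu_i-S_i}{\sqrt{vm_i}}.\tag{3}$$
In a good state, $|\xi_i|\le b:=2\sqrt{L/v}$. Note that $1/Q(b)\lesssim1$.

For $x>\mu_i$, let $U_i(m,S)$ be the expected total weight that arm $i$ would accumulate if it started in state $(m,S)$ and were observed forever:
$$U_i(m,S)=\mathbb E\sum_{k\ge0}w_i(m+k,\,S+Y_1+\dots+Y_k).$$
Here $Y_1,Y_2,\dots$ are independent rewards of arm $i$. The terms decay exponentially in expectation, so $U_i$ is finite. By definition, one observation lowers $U_i$ by exactly $w_i$ in expectation.

The following lemma, proved in Section 6.3, says that the current weight controls the future weight. This is where inflation matters most.

**Lemma 8.** *In a good state, $U_i\lesssim\big(1+v/(x-\mu_i)^2\big)\,w_i$.*

We also need the weighted form of Turán's theorem.

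**Theorem 9** (Motzkin and Straus, 1965). *In an undirected graph with edge set $E$ and independence number at most $\alpha$, all nonnegative weights satisfy*
$$\sum_iw_i^2+2\sum_{\{i,j\}\in E}w_iw_j\ge\frac1\alpha\Big(\sum_iw_i\Big)^2.$$

By forgetting orientations, it follows that a directed graph with all self-loops satisfies $\sum_{i\to j}w_iw_j\ge(\sum_iw_i)^2/(2\alpha)$.

For a level $x$, define at the start of round $t$
$$W_t(x)=\sum_{i\in B}w_i,\qquad Z_t(x)=\prod_{k=1}^K(1-w_k).$$

**Lemma 10.** *Suppose $B\neq\emptyset$, and let $x=\mu^\star-\Delta+y$ with $y>0$. Then*
$$\mathbb E\sum_{t<\tau}Z_t(x)W_t(x)\lesssim\alpha_B\,(1+v/y^2)\,L.$$

*Proof.* Let $\Phi_t=\sum_{i\in B}U_i$ at the start of round $t$. Every $i\in B$ has $x-\mu_i\ge y$. So by Lemma 8 there is a number $1\le\Gamma\lesssim1+v/y^2$ such that $\Phi_t\le\Gamma W_t$ whenever $t<\tau$.

Let $\Pr_t$ and $\mathbb E_t$ condition on the past and on $G_t$. An arm is played if its sample is the only one exceeding $x$, so $\Pr_t[i_t=i]\ge Z_tw_i$. Thus part of the algorithm's distribution samples from $B$ in proportion to weight. Applying Theorem 9 to the subgraph induced by $B$,
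$$\mathbb E_t[\Phi_t-\Phi_{t+1}]=\sum_{j\in B}w_j\,{\Pr}_t[i_t\to j]\ \ge\ Z_t\sum_{i,j\in B:\ i\to j}w_iw_j\ \ge\ \frac{Z_tW_t^2}{2\alpha_B}.$$

Set $\Psi_t=\ln(\Phi_t+\Gamma/T)$. For $t<\tau$, concavity of the logarithm gives
$$\mathbb E_t[\Psi_t-\Psi_{t+1}]\ge\frac{Z_tW_t^2}{2\alpha_B\Gamma\,(W_t+1/T)}\ge\frac{Z_tW_t-1/T}{2\alpha_B\Gamma}.$$
The initial states are good, so $\Psi_1\le\ln(\Gamma K+\Gamma/T)$. Also $\Psi_\tau\ge\ln(\Gamma/T)$. Summing over $t<\tau$ yields
$$\mathbb E\sum_{t<\tau}Z_tW_t\le1+2\alpha_B\Gamma\ln(KT+1).\qquad∎$$

*Proof of Lemma 7.* Assume $B\ne\emptyset$, and let $\bar x=\mu^\star-\Delta/2$. We split the rounds according to the value of the winning sample.

*The winning sample is at most $\bar x$.* This has conditional probability $Z_t(\bar x)$. If $m_{i^\star}\ge64vL/\Delta^2$, then (3) gives $z_{i^\star}\le-2\sqrt L$, and so $Z_t(\bar x)\le1/T$. Otherwise we use $z_{i^\star}\le b$, which gives
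$${\Pr}_t[i_t=i^\star]\ge Q(b)\,Z_t(\bar x).$$
Every play of $i^\star$ increments $m_{i^\star}$. Hence $\mathbb E\sum_{t<\tau}Z_t(\bar x)\lesssim vL/\Delta^2$.

*The winning sample exceeds $\bar x$.* For $i\in B$,
$${\Pr}_t[i_t=i,\ \theta_i>\bar x]=\int_{\bar x}^\infty\sqrt{m_i/v}\;h(z_i)\,w_i\,\frac{Z_t(x)}{1-w_i}\,dx .$$
Levels with $z_i>2\sqrt L$ contribute at most $Q(2\sqrt L)\le(KT)^{-2}$. Over all arms and rounds, this sums to at most $1$.

At any other level write $x=\mu^\star-\Delta+y$. By (3),
$$y\sqrt{m_i/v}\le2\sqrt L+b\le4\sqrt L.$$
Therefore $y\le4\sqrt{vL}$ and $\sqrt{m_i/v}\,h(z_i)\le12L/y$. Also $z_i\ge-b$, so $1-w_i\ge Q(b)$.

Summing over $i\in B$ and $t<\tau$, and applying Lemma 10 at each level, the expected number of these plays is
$$\lesssim1+\int_{\Delta/2}^{4\sqrt{vL}}\frac Ly\,\alpha_B\Big(1+\frac v{y^2}\Big)L\,dy\ \le\ 1+\alpha_BL^2\Big(\ln\frac{8\sqrt{vL}}\Delta+\frac{2v}{\Delta^2}\Big)\ \lesssim\ \frac{\alpha_BvL^2}{\Delta^2}.$$
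The last step uses $L\lesssim v$. ∎

## 5 Beyond Oblivious Graphs

An adaptive environment needs no selectors, since it can see which arms were unlucky. This gives the simpler construction behind Theorem 4. Set
$$\lambda=\frac{\ln K}{10^4v},\quad J=\lfloor e^{\lambda/4}\rfloor,\quad M=\Big\lfloor\frac T{J+1}\Big\rfloor,\quad n=2\Big\lfloor\frac M{2\lambda}\Big\rfloor,\quad\Delta=\sqrt{\frac vM}.$$
Arm $1$ is Bernoulli($1/2+\Delta$), and all other arms are Bernoulli($1/2$).

For the first $n$ rounds the graph is complete. The environment then designates as *sleepers* $J$ suboptimal arms satisfying
$$-100\sqrt{v\lambda n}\le S_i-n/2\le-16\sqrt{v\lambda n}.\tag{4}$$
If there are too few such arms, it keeps the graph complete.

From then on the graph consists of two disjoint cliques: the current sleepers, and everything else. There follow $J$ epochs of length $M$. At the start of each epoch, one sleeper is released into the other clique.

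The sleepers are played so rarely that they keep their deficit until they are released. A released arm then recovers, and competes with arm $1$ for a constant fraction of its epoch. Each epoch therefore costs $\Omega(\Delta M)$. The details are in Section 6.4.

## 6 Additional proofs

### 6.1 Proof of Lemma 5

Let $\mathrm{kl}$ denote the Bernoulli relative entropy. For $k\ge0$ and $x\ge x_0$, define
$$\rho(k,x)=(1+k)\,\mathrm{kl}\Big(\frac k{2+2k},\,x\Big).$$
This will be the tail exponent, divided by $\ell$, of a regular block of age $k\ell$. It is increasing in $x$ and tends to infinity as $x\to1$. Differentiating in $k$ gives
$$\partial_k\rho(k,x)=\frac12\ln\frac{\psi(k)}{x(1-x)},\qquad\psi(k)=\frac14\Big(1-\frac1{(1+k)^2}\Big).$$
This derivative is strictly increasing in both $k$ and $x$.

*Choice of constants.* Let $p=2\delta/(1-2\delta)$, so that $\psi(p)=x_0(1-x_0)$. Then $\rho(\cdot,x_0)$ decreases on $[0,p]$ and increases afterwards. Since $\ln\psi$ is strictly concave, Jensen's inequality gives
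$$\rho(2p,x_0)-\rho(0,x_0)=\frac12\int_0^{2p}\ln\frac{\psi(k)}{\psi(p)}\,dk<0.$$
We can therefore choose $\nu>0$, a rational $q\in(0,p)$, and $\kappa>0$ such that
$$\rho(2p,x_0)<\nu-\kappa,\qquad\rho(q,x_0)\ge\nu+\kappa,\qquad\rho(p+q,x_0)-\rho(p,x_0)\ge2\kappa.$$

For $k\in[p,2p]$, define $\chi(k)>x_0$ by $\rho(k,\chi(k))=\nu-\kappa$. The function $\chi$ is decreasing. By monotonicity of $\partial_k\rho$, every $k'\ge k+q$ satisfies
$$\rho(k',\chi(k))\ge\nu-\kappa+\frac{2\kappa(k'-k)}q\ge\nu+\frac\kappa2(1+k').\tag{5}$$
The last step uses $k+q\le1$. Finally, choose $\nu_0$ with
$$(1+p)\ln\frac1{1-x_0}<\nu_0<(1+p)\ln\frac1{1-\chi(2p)}.\tag{6}$$

*Choice of parameters.* For a large constant $C_0$, let $\ell$ be the least integer at least $C_0\ln T$ for which $p\ell$ and $q\ell$ are integers. Set
$$a_1=q\ell,\quad a_2=p\ell,\quad x(a)=\chi(a/\ell),\quad M_0=\lceil e^{\nu_0\ell}\rceil,\quad M_1=\lceil e^{\nu\ell}\rceil.$$

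Block $0$ at age $a$ has $\Pr[\theta>x]=(1-x)^{f+a+1}$. By (6), both claims about it hold when $C_0$ and $T$ are large.

Now consider another regular block, of age $a=k\ell$, and let $m=f+a+1$. Uniformly in $k$,
$$m=(1+o(1))(1+k)\ell,\qquad\Big|\frac sm-\frac k{2+2k}\Big|\le\frac1{\sqrt{2C_0}}+o(1).$$
By (1) and the standard bounds on binomial tails, for $x\ge s/m$,
$$\frac{e^{-m\,\mathrm{kl}(s/m,x)}}{m+1}\le\Pr[\theta>x]\le e^{-m\,\mathrm{kl}(s/m,x)}.$$
The function $\mathrm{kl}$ is bounded and uniformly continuous on $[0,1]\times[x_0,\chi(p)]$. Hence, for large $C_0$ and $T$,
$$\big|\ln\Pr[\theta>x]+\ell\rho(k,x)\big|\le\frac\kappa8(1+k)\ell$$
for all $k\ge0$ and $x\in[x_0,\chi(p)]$.

The three remaining claims follow from $\rho(k,x_0)\ge\nu+\kappa$ for $k\le q$, from the definition of $\chi$, and from (5). In each case, $\ln(M_1\Pr[\theta>x])$ has the required sign and has absolute value at least $3\kappa\ell/8-\ln2$. This exceeds $4\ln T$ when $C_0$ is large. ∎

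### 6.2 Proof of Lemma 6

Call a selector *clean* if it has shown no zero, and call a group *alive* if it has a clean selector. We first study an idealized process that plays the clean selector with the largest sample, and stops if there is none.

The sample of a clean selector with $s$ observations is distributed as the maximum of $s+1$ uniform variables. So the idealized process picks clean selectors with probabilities proportional to $s+1$.

*Many selectors stay clean.* In every round, the observed selectors of a group form a prefix. Hence its clean selectors form a suffix, along which the numbers of observations do not increase.

Suppose the played group has $y$ clean selectors, of which $y'$ come after the played one. These $y'$ remain clean, and $y'$ stochastically dominates the uniform distribution on $\{0,\dots,y-1\}$. Since $y!\ge((y+1)/e)^y$, the nonnegative quantity $\ln\frac{y+1}{y'+1}$ has conditional expectation at most $1$.

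By Markov's inequality, with probability at least $0.9$ the sum of these quantities over $t_0$ rounds is at most $(\ln N)/4$. A group that is not played either keeps all of its clean selectors or loses all of them. So on this event the played group always survives the round, and every alive group has at least $N^{3/4}-1$ clean selectors.

*One group wins.* In each round, an alive group that is not played dies with probability $1/2$. So the expected number of alive groups in excess of one at least halves. After $\ell+\lceil\sqrt\ell\rceil$ rounds, with probability $1-o(1)$ at most one group is alive. On the previous event exactly one is, and we call it $g^\star$.

The blocks of $g^\star$ were observed exactly in the rounds in which another group was played. In those rounds its coin was $0$, because it survived. Its blocks have therefore shown only zeros, and their number is $f\le\ell+\lceil\sqrt\ell\rceil$.

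To bound $f$ from below, let $t_1=\ell-\lceil\sqrt\ell\rceil$. With probability $1-o(1)$, at least $2^{\sqrt\ell-1}$ groups toss only zeros in the first $t_1$ rounds. A group that has so far tossed only zeros and has never been played has the largest possible selection probability. In a round with at least $2^{\sqrt\ell-1}-\ell$ such groups, any given group is thus played with probability at most $1/(2^{\sqrt\ell-1}-\ell)$. The probability that some group is played twice in the first $t_1$ rounds is at most
$$\frac{\ell^2}{2^{\sqrt\ell-1}-\ell}+o(1)=o(1).$$
Otherwise $f\ge t_1-1$. This proves the lemma for the idealized process.

*Coupling.* Run Beta-TS with the same randomness, and let $\epsilon=N^{-2/3}$. While there are at least $N^{3/4}-1$ clean selectors, one of their samples exceeds $1-\epsilon$ except with probability $e^{-\Omega(N^{1/12})}$.

By (1), a selector that is not clean exceeds $1-\epsilon$ with probability at most $(t_0\epsilon)^2$. An arm that is not a selector does so with probability at most $t_0\epsilon$. The probability that the processes diverge in such a round among the first $t_0$ is at most
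$$t_0\Big(e^{-\Omega(N^{1/12})}+2^\ell N(t_0\epsilon)^2+K't_0\epsilon\Big)=o(1),$$
because $2^\ell\le K'\le N^{1/6}$. ∎

### 6.3 Proof of Lemma 8

Drop the index $i$. Let $d=x-\mu$, $u=d\sqrt{m/v}$ and $r=\sqrt{1+k/m}$. After $k$ further observations, the score in (3) is
$$z^{(k)}=ur+\xi/r+\zeta_k.$$
By Hoeffding's lemma, $\zeta_k$ is centered and sub-Gaussian with variance proxy
$$\frac k{4v(m+k)}\le\frac{1-r^{-2}}4.$$

*Case $u\le4(1+b)$.* Let $\gamma$ be an independent standard Gaussian. Then
$$\mathbb E\,Q(z^{(k)})=\Pr[\gamma-\zeta_k>ur+\xi/r]\le e^{-\frac25\max\{ur-b,0\}^2}\le e^{2b^2/5}\,e^{-d^2k/(5v)}.$$
Summing over $k$ gives $U\lesssim1+v/d^2$. Since $w\ge Q(4+5b)$, we have $1/w\lesssim1$, and the claim follows.

*Case $u>4(1+b)$.* Here $\eta=h(u+\xi)$ lies in $[3u/4,5u/4]$. Log-concavity gives
$$Q(z^{(k)})\le w\,e^{-\eta(z^{(k)}-z^{(0)})}.$$
The mean of $z^{(k)}-z^{(0)}$ is $(r-1)(u-\xi/r)\ge\frac34u(r-1)$. Using $1-r^{-2}\le2(r-1)$,
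$$\mathbb E\,Q(z^{(k)})\le w\exp\Big(-\tfrac34\eta u(r-1)+\tfrac14\eta^2(r-1)\Big)\le w\,e^{-u^2(r-1)/4}.$$
Comparing the sum over $k$ with an integral, and using $u\ge4$,
$$\frac Uw\le1+\int_1^\infty2mr\,e^{-u^2(r-1)/4}\,dr\le1+\frac{10m}{u^2}=1+\frac{10v}{d^2}.\qquad∎$$

### 6.4 Proof of Theorem 4

We use the construction of Section 5. By taking $C$ large, we may assume that $\lambda$ and $K$ exceed any absolute constant. Since $T\ge K$, we have $n\ge K^{0.9}$, $1/n\le\Delta\le1/40$ and $T\le2(J+1)\lambda n$.

Both samplers have the following two properties, with $v=1$ for Beta-TS.

- **(P1)** Each of the events $\pm(\theta-S/m)>u\sqrt{v/m}$ has probability at most $e^{-u^2/2}$.
- **(P2)** For every constant $u$ there is $c_u>0$ such that $\Pr[\theta>x]\ge c_u$ whenever $m$ is large, $x\in[1/4,3/4]$, and $x-S/m\le u\sqrt{v/m}$.

These are immediate for Gaussians. For Beta samples they follow from (1), by Hoeffding's inequality and the Berry–Esseen theorem respectively.

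For even $n$ and integer $0\le s\le n/8$, we have $\Pr[\mathrm{Bin}(n,1/2)\le n/2-s]\ge e^{-16s^2/n}/15$ (Matoušek and Vondrák, 2008). So each suboptimal arm independently satisfies (4) with probability at least $K^{-0.41}/15-K^{-2}$. Together with the maximal forms of Hoeffding's inequality, this shows that the following all hold with probability at least $0.99$.

- **(a)** There are $J$ sleepers.
- **(b)** For each sleeper, the partial sums of its next $n$ centered observations stay within $\pm\sqrt{\lambda n}$.
- **(c)** The average of the first $k$ observations of arm $1$ is at least $\mu_1-\sqrt{\lambda/n}$ for all $k\ge n$, and at most $\mu_1+5/\sqrt M$ for all $k\ge M/2$.

*Sleepers are rarely played.* Let $\sigma=\sqrt{v\lambda/n}$. Consider a round before which sleepers have been played fewer than $n$ times, and (b) and (c) have not been violated. Every current sleeper has $m_i\le2n$ and $S_i/m_i\le1/2-5\sigma$, while $S_1/m_1\ge1/2-\sigma$.

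By (P1) at the level $1/2-3\sigma$, a sleeper is played in this round with probability at most $(J+1)e^{-2\lambda}$. The expected number of such plays is at most
$$2\lambda(J+1)^2e^{-2\lambda}n\le n/100.$$
So with probability at least $0.98$, (a)–(c) hold and sleepers are played fewer than $n$ times in total.

*Released arms cause regret.* Fix a round preceded by at least $M/2$ rounds of its epoch, and let $j$ be the arm released in that epoch. Except with probability $e^{-18}$, the partial sums of its first $M$ centered observations after release stay above $-3\sqrt M$. Recall that $\lambda n\le M$. With probability at least $1/2$, the state at the start of the round therefore satisfies
$$m_1\ge\tfrac M2,\qquad\tfrac M2\le m_j\le2M,\qquad\frac{S_1}{m_1}\le\tfrac12+6\Delta,\qquad\frac{S_j}{m_j}\ge\tfrac12-210\Delta.$$

In such a state, (P1) gives $\theta_1\le1/2+9\Delta$ with probability at least $1/2$. Independently, (P2) gives $\theta_j>1/2+9\Delta$ with constant probability. The round thus has expected regret $\Omega(\Delta)$.

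There are $\Omega(JM)$ such rounds, so
$$R_T=\Omega(J\sqrt{vM})=\Omega(\sqrt{vJT})\ge c\,K^{c/v}\sqrt{vT}.\qquad∎$$

## References

- S. Agrawal and N. Goyal. Further optimal regret bounds for Thompson sampling. *AISTATS*, 2013a.
- S. Agrawal and N. Goyal. Thompson sampling for contextual bandits with linear payoffs. *ICML*, 2013b.
- N. Alon, N. Cesa-Bianchi, O. Dekel, and T. Koren. Online learning with feedback graphs: Beyond bandits. *COLT*, 2015.
- S. Bubeck and M. Sellke. First-order Bayesian regret analysis of Thompson sampling. *ALT*, 2020. arXiv:1902.00681.
- S. Caron, B. Kveton, M. Lelarge, and S. Bhagat. Leveraging side observations in stochastic bandits. *UAI*, 2012.
- A. Cohen, T. Hazan, and T. Koren. Online learning with feedback graphs without the graphs. *ICML*, 2016.
- N. Hamidi and M. Bayati. On frequentist regret of linear Thompson sampling. arXiv:2006.06790, 2020.
- B. Hu, N. A. Mehta, and J. Pan. Problem-dependent regret bounds for online learning with feedback graphs. *UAI*, 2019.
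- E. Kaufmann, O. Cappé, and A. Garivier. On Bayesian upper confidence bounds for bandit problems. *AISTATS*, 2012.
- F. Liu, Z. Zheng, and N. Shroff. Analysis of Thompson sampling for graphical bandits without the graphs. *UAI*, 2018. arXiv:1805.08930.
- T. Lykouris, É. Tardos, and D. Wali. Feedback graph regret bounds for Thompson sampling and UCB. *ALT*, 2020. arXiv:1905.09898.
- S. Mannor and O. Shamir. From bandits to experts: On the value of side-observations. *NIPS*, 2011.
- J. Matoušek and J. Vondrák. *The Probabilistic Method*. Lecture notes, Charles University, 2008.
- N. A. Mehta. An improved regret analysis for UCB-N and TS-N. arXiv:2305.04093, 2023.
- T. S. Motzkin and E. G. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics*, 17:533–540, 1965.
- W. R. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika*, 25:285–294, 1933.
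- A. Tossou, C. Dimitrakakis, and D. Dubhashi. Thompson sampling for stochastic bandits with graph feedback. *AAAI*, 2017. arXiv:1701.04238.
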